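\documentclass[onecolumn,journal,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lk}{\mathcal{L}_\kappa}

\begin{document}
\title{Relay Selection with Partial Information: The Exact Stopping Set and Delay Guarantees for the Threshold Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a wireless sensor network with asynchronous sleep-wake cycling, a node holding a packet has to choose among relays that wake up at independent uniform times and offer iid bounded rewards. The number $N$ of relays is bounded, but is known only through a prior. Naveen and Kumar enclosed the \emph{optimum stopping set} of this problem between an inner and an outer bound, and proved that a constant threshold is optimal in a simplified model. We close the gap between their bounds: for every prior, an integral recursion gives the stopping set and an optimal policy exactly. We then find the best bounds that use the reward distribution only through its expected excess over the current best reward. For \emph{ultra-log-concave} (ULC) beliefs, which include binomial and truncated Poisson laws, we give closed-form bounds that locate the critical Lagrange multiplier within a factor $1+\beta/\sqrt{\mu}+O(1/\mu)$. Here $\mu$ is the mean number of relays to come, and $\beta=0.8399\ldots$ is Shepp's constant, which cannot be lowered. Finally, for continuous rewards, we compare the constant threshold with the optimal policy in the \emph{exact} model, at equal mean reward. For a ULC prior with mean $\mu$, its mean delay is within the same factor of the minimum, and always within a factor $2$. When $N$ is known we identify the worst-case ratio, which is at most $4/3$. For a Poisson prior truncated to $\{1,\ldots,K\}$, the excess delay is at most $\PP(N=K)$ wake-up periods. For unrestricted priors no constant factor holds.
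\end{abstract}

\section{Introduction}
Sensor nodes that report rare events save energy by sleeping most of the time. If their wake-up schedules are not coordinated, a node that holds an alarm packet meets its potential relays one at a time. Each relay offers a reward, such as its progress towards the sink. Waiting longer improves the best reward on offer, but delays the packet.

We study this one-hop problem in the form given to it by Naveen and Kumar \cite{NK11}. The node holding the packet, called the \emph{source}, does not know how many relays it has. It minimizes its mean delay subject to a lower bound on its mean reward. After Lagrangian relaxation this is a partially observable Markov decision process (POMDP). Its solution is described by the set of beliefs about the number of relays at which it is optimal to forward. Our aims are to determine this set, and to find how much is lost by using a constant reward threshold instead.

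\subsection{Related Work}
\noindent\emph{\textbf{Relay selection problems:}}
The case of a known number of relays was treated in \cite{NK10}. For an unknown number, Theorems~1 and~2 of \cite{NK11} place the optimum stopping set between two polytopes; see also the journal paper \cite{NK13}. The optimal policy was not computed in \cite{NK11}, because of the cost of general POMDP algorithms. Theorem~3 of \cite{NK11} shows that a constant threshold is optimal in a simplified model with a known number of relays and iid exponential gaps. Its good performance in the exact model was observed by simulation. Later work added channel probing \cite{NK15}. We know of no sharper description of the stopping set, and of no delay guarantee for the threshold rule in the exact model.

\medskip\noindent\emph{\textbf{Asset selling and selection problems:}}
Constant thresholds are classical when offers arrive without memory \cite{Karlin,FergusonBook}. Our wake-up process is a mixed binomial process. It is well known that the posterior of its total count depends only on the current count and time; see \cite{GD,Derbazi} for uses in last-success problems. We also borrow a device from prophet inequalities and search theory \cite{SamuelCahn,KWW}, namely the splitting of a reward into a capped part and an excess.

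\medskip\noindent\emph{\textbf{Capture time problems:}}
Our bounds lead to the problem of maximizing a number of arrivals minus a linear cost of time. This is the fishing problem of Starr and Woodroofe \cite{Starr,SW}; Ferguson \cite{FergusonFish} treats a Poisson number of fish. Its Brownian bridge analogue was solved by Shepp \cite{Shepp}, whose value function we use. For a known large population with beta capture times, asymptotics are studied in \cite{Prey}, of which we have seen only the abstract. We therefore claim no novelty for the appearance of Shepp's constant in the limit of a known large count. The bounds that we need, and prove, are non-asymptotic and hold for every ULC law of an unknown count.

\subsection{Our Contributions}
\begin{itemize}
\item For every prior we determine the optimum stopping set and an optimal policy by an integral recursion (Theorem~\ref{thm:exact}). The policy requires $K$ functions of two variables, as did the bounds of \cite{NK11}. The stopping set need not be a polytope (Corollary~\ref{cor:two}).
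\item For ULC priors the optimal thresholds are monotone in the stage and in time, and nothing is gained by deciding between wake-ups (Theorem~\ref{thm:mono}). For these priors, this answers the question left open in the first footnote of \cite[Section~III]{NK11}.
\item For every belief we find the best inner and outer bounds that depend on the reward law only through its expected excess (Theorem~\ref{thm:rates}). For ULC beliefs with mean $\mu$, closed-form bounds leave the Lagrange multiplier undecided over a factor $1+\beta/\sqrt\mu+O(1/\mu)$ (Theorem~\ref{thm:closed}). The bounds of \cite{NK11} leave a factor of at least $\mu/2$.
\item For continuous rewards we bound the delay of the constant threshold in the exact model, for ULC priors, for known $N$ and for truncated Poisson priors. We also show that some restriction on the prior is necessary (Theorem~\ref{thm:simple}).
\end{itemize}
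Theorems are proved where they are stated. The proofs of the lemmas are in the appendices.

\section{System Model}
The model is that of \cite{NK11}. The source receives a packet at time $0$. The number of relays $N$ has a known probability mass function (pmf) $p_0$ on $\{1,\ldots,K\}$, with generating function $G(x)=\sum_n p_0(n)x^n$. Given $N$, the relays wake up at independent uniform instants in $(0,T)$, whose ordered values are $W_1<\cdots<W_N$.

The $k$th relay to wake up reveals a reward $R_k$. The rewards are iid with distribution function $F$ on $[0,\overline R]$, and are independent of $N$ and of the wake-up instants. The best relay seen so far stays awake, so the reward available after $k$ wake-ups is $B_k=\max\{R_1,\ldots,R_k\}$.

We write $\vee$ and $\wedge$ for maximum and minimum, $u^+=u\vee0$, and $R$ for a generic reward. The \emph{expected excess} over a level $b$ is
\[
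g(b)=\E[(R-b)^+].
\]

\section{The Sequential Decision Problem}\label{sec:sdp}
\subsection{Stopping Rules and the Optimization Problem}
At each wake-up instant the source either forwards to the best relay seen or continues. If it continues and no relay is left, it forwards at time $T$. Policies may be randomized. Let $D_\pi$ and $R_\pi$ be the delay and the reward under a policy $\pi$. The constrained problem has the value
\begin{equation}\label{eq:con}
D^*(\gamma)=\inf\{\E[D_\pi]:\E[R_\pi]\ge\gamma\},
\end{equation}
and its relaxation, with multiplier $\eta>0$, is
\begin{equation}\label{eq:lag}
\min_\pi\big(\E[D_\pi]-\eta\,\E[R_\pi]\big).
\end{equation}

Consider stage $k$, with $(W_k,B_k)=(w,b)$. Put $s=T-w$ and $L=K-k$. We index a belief by the number $M=N-k$ of relays \emph{still to come}. Thus a belief is a pmf $p$ on $\{0,\ldots,L\}$. Its generating function is $f(x)=\sum_m p(m)x^m$, and $e_m$ denotes the point mass at $m$.

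We rescale $[w,T]$ to $[0,1]$, and let $X_t$ count the further wake-ups up to rescaled time $t$. Stopping times refer to the observed history $(\mathcal F_t)$, which includes the rewards seen and any independent randomization. A \emph{rule} is a stopping time whose value is one of the further wake-up instants or $1$. If $B(\tau)$ is the best reward at time $\tau$, the \emph{gain from continuing} is
\begin{equation}\label{eq:gain}
\Gamma(p,w,b)=\sup_{\text{rules }\tau}\E\big[\eta(B(\tau)-b)-s\tau\big].
\end{equation}
The continuing cost of \cite{NK11} is $-\eta b-\Gamma(p,w,b)$.

\begin{definition}[Optimum stopping set]
For $1\le k\le K-1$, let $\C_k(w,b)=\{p:\Gamma(p,w,b)\le0\}$.\hfill$\blacksquare$
\end{definition}

With $\delta_m=s/(s+\Gamma(e_m,w,b))$, Theorems~1 and~2 of \cite{NK11} read
\begin{equation}\label{eq:NK}
\Big\{p:\sum_{m=1}^L \frac{p(m)}{\delta_m}\le1\Big\}\subseteq\C_k(w,b)\subseteq\Big\{p:1-p(0)\le\max_{1\le m\le L}\delta_m\Big\}.
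\end{equation}
Here $\delta_1=s/(s/2+\eta g(b))$. So the outer bound is the whole simplex whenever $\eta g(b)\le s/2$.

\subsection{Belief State Transition}
Let $\ell$ be the largest point in the support of $p$. For $0\le j\le\ell$ and $0<x\le1$ define
\[
\lambda_j(x)=\frac{f^{(j+1)}(x)}{f^{(j)}(x)},\qquad \mu_j(x)=x\lambda_j(x),\qquad \kappa_j(x)=\mu_j(x)-\mu_{j+1}(x),
\]
where $\mu_{\ell+1}=0$. Primes will denote derivatives in $x$.

\begin{lemma}[Posterior]\label{lem:post}
Suppose that $X_t=j$, and let $x=1-t$. Given the history, the number of relays still asleep has generating function $u\mapsto f^{(j)}(xu)/f^{(j)}(x)$ and mean $\mu_j(x)$. For $0\le y\le x$, the probability of no wake-up in $(t,1-y]$ is $f^{(j)}(y)/f^{(j)}(x)$. In particular the intensity of $X$ is $\lambda_j(x)$. Moreover,
\begin{equation}\label{eq:flow}
\lambda_j'=-\lambda_j\kappa_j/x,\qquad \mu_j'=\mu_j(1-\kappa_j)/x.
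\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sdp}.
\end{IEEEproof}

\begin{definition}[ULC]
A pmf $p$ is \emph{ultra-log-concave} if its support is an interval of integers on which $m!\,p(m)$ is log-concave.\hfill$\blacksquare$
\end{definition}

Point masses are ULC, and so are binomial and Poisson laws conditioned on an interval. This covers four of the five priors simulated in \cite{NK11}. The uniform prior is the exception.

\begin{lemma}\label{lem:ulc}
If $p$ is ULC, then $0\le\kappa_j(x)\le1\wedge\mu_j(x)$, and $\lambda_j(x)$ is nonincreasing in both $j$ and $x$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sdp}.
\end{IEEEproof}

\section{The Exact Optimum Stopping Set}\label{sec:exact}
\subsection{Arbitrary Priors}
By Lemma~\ref{lem:post}, the beliefs that can follow $p$ after $j$ wake-ups form a single curve, parametrized by $x$. It is therefore enough to solve the dynamic program along these curves. Put $H_{L+1}=0$ and, for $j=L,\ldots,0$,
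\begin{equation}\label{eq:H}
H_j(x,b)=\int_0^x\Big(\eta g(b)f^{(j+1)}(y)-s f^{(j)}(y)+\E\big[H_{j+1}(y,b\vee R)^+\big]\Big)\,dy.
\end{equation}

\begin{theorem}[Exact stopping set]\label{thm:exact}
For every belief $p$ we have $\Gamma(p,w,b)=H_0(1,b)$. Hence
\[
\C_k(w,b)=\{p:H_0(1,b)\le0\}.
\]
For any prior, run (\ref{eq:H}) once with $(f,s,L)=(G,T,K)$, and set
\[
\theta_k(w)=\min\{b\in[0,\overline R]:H_k(1-w/T,b)\le0\}.
\]
Then it is optimal for (\ref{eq:lag}) to forward at the first stage $k$ with $B_k\ge\theta_k(W_k)$, and at time $T$ if there is no such stage.
\end{theorem}
\begin{IEEEproof}
For $j\le\ell$, let $\Gamma_j(x,b)$ be the gain from continuing when $j$ further relays have woken up, a fraction $x$ of the interval remains, and the best reward is $b$. By Lemma~\ref{lem:post} it depends on nothing else. For $j>\ell$ we have $f^{(j)}=0$ and $H_j=0$; put $\Gamma_{\ell+1}=0$.

The mean time until the next wake-up or the deadline is $s\int_0^x f^{(j)}(y)\,dy/f^{(j)}(x)$. The next wake-up occurs at remaining fraction $y$ with density $f^{(j+1)}(y)/f^{(j)}(x)$. It raises the best reward by $g(b)$ on average, and the source then chooses again. Thus
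\[
f^{(j)}(x)\Gamma_j(x,b)=\int_0^x\Big(f^{(j+1)}(y)\big(\eta g(b)+\E[\Gamma_{j+1}(y,b\vee R)^+]\big)-sf^{(j)}(y)\Big)\,dy.
\]
Backward induction gives $H_j=f^{(j)}\Gamma_j$. Since $f(1)=1$, the first claim follows.

Backward induction in (\ref{eq:H}) also shows that $H_j$ is continuous, is nonincreasing in $b$, and is nonpositive at $b=\overline R$. So $\theta_k(w)$ is well defined, and the gain from continuing is nonpositive exactly when $b\ge\theta_k(w)$.
\end{IEEEproof}

\emph{Discussion of Theorem~\ref{thm:exact}:} The optimal policy is stored in the $K$ functions $H_1,\ldots,H_K$ on a rectangle, and no belief has to be updated online. On a grid, each function is obtained from the next by one running sum in $b$ and one in $x$. The bounds (\ref{eq:NK}) already require $K$ recursively defined functions on such a rectangle.\hfill$\blacksquare$

\begin{corollary}\label{cor:two}
Let $k=K-2$, $h(b)=\eta g(b)/s$ and $\psi(u)=\int_0^1y(u-y)^+dy$. Then $p\in\C_k(w,b)$ if and only if
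\[
h(b)\big(p(1)+p(2)\big)+p(2)\,\E\Big[\psi\Big(2h(b\vee R)-\frac{p(1)}{p(2)}\Big)\Big]\le p(0)+\frac{p(1)}2+\frac{p(2)}3,
\]
where the second term is $0$ if $p(2)=0$. If $F(b)>0$ and $h(b)\ge1/2$, this set is not a polytope.
\end{corollary}
\begin{IEEEproof}
We have $H_2\le0$ and $H_1(x,b)=sx\big(2p(2)h(b)-p(1)-p(2)x\big)$. One more integration gives the inequality. With $r=p(1)/p(2)$ it becomes
\[
p(0)/p(2)\ge h(b)(r+1)-r/2-1/3+\E[\psi(2h(b\vee R)-r)].
\]
If $h(b)\ge1/2$, the right side is positive, so for a polytope it would be piecewise linear in $r$. But $\psi$ is convex, and $\psi(u)=u^3/6$ on $[0,1]$. The event $\{R\le b\}$ therefore makes the right side strictly convex for $2h(b)-1<r<2h(b)$.
\end{IEEEproof}

\subsection{Monotonicity for ULC Priors}
In this subsection $p_0$ is ULC, $K$ is the largest point of its support, and $(f,s,L)=(G,T,K)$.

\begin{lemma}[Single crossing]\label{lem:cross}
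We have $\Gamma_j\ge\Gamma_{j+1}$ for $0\le j<K$. If $0\le j\le K$ and $H_j(x_0,b)\le0$ for some $x_0>0$, then $H_j(\cdot,b)$ is nonincreasing on $[x_0,1]$.
\end{lemma}
\begin{IEEEproof}
We compare the differential equations of consecutive gains, using Lemma~\ref{lem:ulc}. See Appendix~\ref{app:exact}.
\end{IEEEproof}

\begin{theorem}[Monotone thresholds]\label{thm:mono}
For a ULC prior, $\theta_k(w)$ is nonincreasing in $k$ and nondecreasing in $w$. The optimal value of (\ref{eq:lag}) is unchanged if the source may forward at any stopping time in $[W_1,T]$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:cross}, if stopping is optimal at $(k,w,b)$, then it is optimal at $(k+1,w,b)$, and at $(k,w',b)$ for $w'\le w$. This is the first claim.

Now allow all stopping times, including an immediate stop. Let $V_j(x,b)$ be the optimal gain at the $j$th wake-up. Clearly $V_K=0=\Gamma_K^+$. Suppose that $V_{j+1}=\Gamma_{j+1}^+$. Up to the next point, a stopping time of a marked point process agrees with a time chosen at the current point \cite[Appendix~A2]{Bremaud}. So the source chooses a remaining fraction $x'\le x$ at which to give up waiting. The calculation in Theorem~\ref{thm:exact}, with integrals over $[x',x]$, gives
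\[
G^{(j)}(x)V_j(x,b)=H_j(x,b)-\min_{0\le x'\le x}H_j(x',b).
\]
By Lemma~\ref{lem:cross} and $H_j(0,b)=0$, the minimum is $0\wedge H_j(x,b)$. Hence $V_j=\Gamma_j^+$ for all $j\ge1$.
\end{IEEEproof}

\section{Sharp Bounds on the Optimum Stopping Set}\label{sec:bounds}
We now ask how much of the stopping set is determined by the single number $g(b)$.

\subsection{Inner and Outer Bounds for Arbitrary Beliefs}
\begin{definition}[Rates]
For a belief $p$, let
\[
\rho(p)=\frac{1-p(0)}{\sum_m p(m)/(m+1)},\qquad \nu(p)=\sup_\tau\frac{\E[X_\tau]}{\E[\tau]},
\]
where the supremum is over rules that use only the wake-up instants. Write $\nu_n=\nu(e_n)$.\hfill$\blacksquare$
\end{definition}

Let $\tau_1$ be the next wake-up instant, or $1$ if there is none. Then $\rho(p)=\E[X_{\tau_1}]/\E[\tau_1]$, so $\rho(p)\le\nu(p)$. In this section $R_1,R_2,\ldots$ denote the rewards of the further relays.

\begin{lemma}\label{lem:wald}
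For every rule $\tau$ and every level $a$,
\[
\E\Big[\sum_{i=1}^{X_\tau}(R_i-a)^+\Big]=g(a)\,\E[X_\tau]\qquad\text{and}\qquad \E[X_\tau]\le\nu(p)\,\E[\tau].
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:bounds}.
\end{IEEEproof}

\begin{theorem}[Inner and outer bounds]\label{thm:rates}
For every reward law,
\[
\{p:\eta g(b)\nu(p)\le T-w\}\subseteq\C_k(w,b)\subseteq\{p:\eta g(b)\rho(p)\le T-w\}.
\]
Neither rate can be improved at any belief, in the following sense. Fix $p$, $w$, $b>0$ and $g_0>0$. If $\eta g_0\nu(p)>T-w$, there is a reward density of bounded support with $g(b)=g_0$ and $p\notin\C_k(w,b)$. If $\eta g_0\rho(p)<T-w$, there is one with $g(b)=g_0$ and $p\in\C_k(w,b)$.
\end{theorem}
\begin{IEEEproof}
We have $B(\tau)-b\le\sum_{i\le X_\tau}(R_i-b)^+$. By Lemma~\ref{lem:wald}, the expectation in (\ref{eq:gain}) is at most $(\eta g(b)\nu(p)-s)\E[\tau]$. This gives the inner bound. For $\tau=\tau_1$ the expectation equals $(\eta g(b)\rho(p)-s)\E[\tau_1]$, which gives the outer bound.

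Suppose that $\eta g_0\nu(p)>s$. Choose a rule $\tau$ that uses only the wake-up instants and has $\eta g_0\E[X_\tau]>s\E[\tau]$. Let $R$ be uniform on $[b,b+2g_0/\epsilon]$ with probability $\epsilon$, and uniform on $[0,b]$ otherwise. Then $g(b)=g_0$. Counting only the first reward above $b$, we get
\[
\E[B(\tau)-b]\ge\frac{g_0}{\epsilon}\,\E\big[1-(1-\epsilon)^{X_\tau}\big]\longrightarrow g_0\E[X_\tau]\qquad(\epsilon\to0).
\]
So $\Gamma>0$ for small $\epsilon$.

Suppose that $\eta g_0\rho(p)<s$. Let $R$ be uniform on $[b+g_0-\epsilon,b+g_0+\epsilon]$, with $\epsilon<g_0$. Every rule satisfies $\tau\ge\tau_1$. Hence $\Gamma\le\eta(g_0+\epsilon)(1-p(0))-s\E[\tau_1]$, which is negative for small $\epsilon$.
\end{IEEEproof}

\emph{Discussion of Theorem~\ref{thm:rates}:} The outer bound is the one-step-look-ahead set. The inequality behind it occurs as an intermediate step in the proof of the monotonicity lemma of \cite{NK11}. This set lies within the outer bound in (\ref{eq:NK}), because $\sum_m p(m)/(m+1)\le1-(1-p(0))/2$. The inner bound in (\ref{eq:NK}) uses the whole reward law, and we do not claim that ours contains it. Both lie in the exact set of Theorem~\ref{thm:exact}.\hfill$\blacksquare$

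\subsection{Closed-Form Bounds for ULC Beliefs}
Let $I(\xi)=\int_0^\infty e^{\xi u-u^2/2}du$. Shepp's constant $\beta=0.8399\ldots$ is the positive root of $\beta=(1-\beta^2)I(\beta)$ \cite{Shepp}. Define
\begin{equation}\label{eq:nubar}
\overline\nu(\mu)=\min\Big\{2\mu,\;\ \mu+\tfrac12+\sqrt{\mu+\tfrac14},\;\ \mu+1+\tfrac{\beta^2}2+\beta\sqrt{\mu+1+\tfrac{\beta^2}4}\Big\}.
\end{equation}
Thus $\overline\nu(\mu)=\mu+\beta\sqrt\mu+O(1)$.

\begin{lemma}[Rate bound]\label{lem:upper}
If $p$ is ULC with mean $\mu$, then $\E[X_\tau]\le\overline\nu(\mu)\E[\tau]$ for every stopping time $\tau$ with values in $[0,1]$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:ulc}, a wake-up lowers the posterior mean by at most one. This lets us build supermartingales that depend on the belief only through its mean, one for each term of (\ref{eq:nubar}). The full proof is in Appendix~\ref{app:bounds}.
\end{IEEEproof}

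\begin{lemma}\label{lem:lower}
As $n\to\infty$, $\nu_n=n+(\beta+o(1))\sqrt n$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:bounds}.
\end{IEEEproof}

\begin{theorem}[Closed-form bounds]\label{thm:closed}
Let $p$ be a ULC belief with mean $\mu$. For every reward law,
\[
\eta g(b)\,\overline\nu(\mu)\le T-w\quad\Longrightarrow\quad p\in\C_k(w,b)\quad\Longrightarrow\quad\eta g(b)\,\mu\le T-w.
\]
If $\beta'<\beta$, then for every sufficiently large integer $\mu$ the first implication fails, for some ULC belief and reward density, when $\overline\nu(\mu)$ is replaced by $\mu+\beta'\sqrt\mu$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:upper} gives $\nu(p)\le\overline\nu(\mu)$. Lemma~\ref{lem:ulc} gives $\lambda_0(x)\ge\lambda_0(1)=\mu$, that is,
\begin{equation}\label{eq:logc}
f'(x)\ge\mu f(x),\qquad 0<x\le1.
\end{equation}
Integrating over $(0,1)$ yields $\rho(p)\ge\mu$. Both implications now follow from Theorem~\ref{thm:rates}. The last claim follows from Lemma~\ref{lem:lower} and the sharpness part of that theorem, applied to point masses.
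\end{IEEEproof}

\emph{Discussion of Theorem~\ref{thm:closed}:} Fix a state with $\mu>0$ and $g(b)>0$, and let $\eta$ vary. The theorem decides the optimal action outside an interval whose endpoints have ratio $\overline\nu(\mu)/\mu$. It also shows that no valid inner bound certifies stopping beyond $\eta g(b)=s/\mu$. The outer bound in (\ref{eq:NK}) certifies nothing up to $\eta g(b)=s/2$. So the corresponding ratio for (\ref{eq:NK}) is at least $\mu/2$.\hfill$\blacksquare$

\section{The Threshold Rule in the Exact Model}\label{sec:simple}
We return to the constrained problem (\ref{eq:con}), and assume that $F$ is continuous. Time is rescaled from $[0,T]$ to $[0,1]$, and $X_t$ now counts all wake-ups.

The \emph{threshold rule} $\tau_\alpha$ forwards to the first relay whose reward exceeds $\alpha$. If there is none, it forwards to the best relay at the $K$th wake-up, or at the deadline when $N<K$. Let $D_\alpha=T\E[\tau_\alpha]$, and let $R^*=\max\{R_1,\ldots,R_N\}$.

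The first relay already meets any target $\gamma\le\E[R]$, and no policy obtains more than $\E[R^*]$. We call $\gamma$ \emph{nontrivial} if $\E[R]<\gamma<\E[R^*]$.

\begin{lemma}[Fewest relays]\label{lem:few}
\mbox{}
\begin{enumerate}
\item For every nontrivial $\gamma$ there is an $\alpha$ with $\E[B(\tau_\alpha)]=\gamma$. For any such $\alpha$, every rule $\tau$ with $\E[B(\tau)]\ge\gamma$ satisfies $\E[X_\tau]\ge\E[X_{\tau_\alpha}]$.
\item Let $\tau$ be a rule that uses only the wake-up instants, with $1<\E[X_\tau]<\E[N]$, and let $\xi<\E[X_\tau]$. There are a reward density on $[0,1]$ and a nontrivial $\gamma$ such that $D^*(\gamma)\le T\E[\tau]$, while every rule $\sigma$ that meets the target has $\E[X_\sigma]\ge\xi$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:simple}.
\end{IEEEproof}

\begin{theorem}[Delay of the threshold rule]\label{thm:simple}
Let $F$ be continuous, let $\gamma$ be nontrivial, and let $\alpha$ satisfy $\E[B(\tau_\alpha)]=\gamma$.
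\begin{enumerate}
\item If $p_0$ is ULC with mean $\mu$, then
\[
D_\alpha\le\frac{\overline\nu(\mu)}{\mu}\,D^*(\gamma).
\]
The factor is at most $2$, and is $1+\beta/\sqrt\mu+O(1/\mu)$.
\item If $N=K=n\ge2$ is known, then
\[
\sup_{F,\gamma}\frac{D_\alpha}{D^*(\gamma)}=\frac{\nu_n}{n+1}\le\frac43 .
\]
The supremum is $1+(\beta+o(1))/\sqrt n$, so the constant $\beta$ in part 1 is best possible.
\item If $p_0(n)$ is proportional to $\Lambda^n/n!$ on $\{1,\ldots,K\}$, for some $\Lambda>0$, then
\[
D_\alpha\le D^*(\gamma)+T\,p_0(K).
\]
\item Over all priors, reward densities and nontrivial targets, $D_\alpha/D^*(\gamma)$ is unbounded.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For the upper bounds, let $\tau$ be any rule that meets the target. By Lemma~\ref{lem:few}.1, $\E[X_{\tau_\alpha}]\le\E[X_\tau]$. Put $q=1-F(\alpha)$, which is positive since $\gamma<\E[R^*]$.

\emph{Part 1.} We have $\PP(\tau_\alpha>t)\le G(1-qt)$. Using (\ref{eq:logc}),
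\begin{equation}\label{eq:count}
\E[X_{\tau_\alpha}]=\sum_{i\ge1}\PP(N\ge i)(1-q)^{i-1}=\frac{1-G(1-q)}q=\int_0^1G'(1-qt)\,dt\ge\mu\,\E[\tau_\alpha].
\end{equation}
Lemma~\ref{lem:upper} now gives $\mu\E[\tau_\alpha]\le\E[X_\tau]\le\overline\nu(\mu)\E[\tau]$.

\emph{Part 2.} The index $X_{\tau_\alpha}$ depends only on the rewards, and $\E[W_i]=iT/(n+1)$. Hence
\[
(n+1)\E[\tau_\alpha]=\E[X_{\tau_\alpha}]\le\E[X_\tau]\le\nu_n\E[\tau].
\]
This bounds the supremum from above. The supremum is at least $1$, so for the converse we may assume $\nu_n>n+1$.

Take a rule $\tau'$ that uses only the wake-up instants and has $\E[X_{\tau'}]/\E[\tau']>n+1$. A rule that always sees exactly one relay, or always sees all $n$, has ratio at most $n+1$. Thus $1<\E[X_{\tau'}]<n$. For each $\xi<\E[X_{\tau'}]$, Lemma~\ref{lem:few}.2 gives an instance with
\[
D_\alpha/D^*(\gamma)\ge\xi/\big((n+1)\E[\tau']\big).
\]
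Taking the supremum over $\xi$ and $\tau'$ proves the equality.

Write $n=a^2-a$ with $a>1$. The second term of (\ref{eq:nubar}) gives $\nu_n\le a^2$. Also $a^2/(a^2-a+1)\le4/3$, because $(a-2)^2\ge0$. The asymptotic formula follows from Lemma~\ref{lem:lower}.

\emph{Part 3.} For $j\ge1$, $G^{(j)}(x)$ equals $\Lambda^j\sum_{i=0}^{K-j}(\Lambda x)^i/i!$ times a constant that does not depend on $j$. By Lemma~\ref{lem:post}, the intensity after the first wake-up $\tau_1$ is therefore $\Lambda(1-\PP(N=K\mid\mathcal F_t))$. For every rule $\sigma$ it follows that
\[
\frac{\E[X_\sigma]-1}{\Lambda}=\E[\sigma-\tau_1]-\E\int_{\tau_1}^{\sigma}\PP(N=K\mid\mathcal F_t)\,dt.
\]
The last expectation lies in $[0,p_0(K)]$. Applying the identity to $\tau_\alpha$ and to $\tau$ gives $\E[\tau_\alpha]\le\E[\tau]+p_0(K)$.

\emph{Part 4.} Let $m>5$, and let $N$ equal $m$ or $K=m^3$ with equal probabilities. Let $\tau'$ stop at the first wake-up if $\tau_1>m^{-3}$. Otherwise let it stop at wake-up number $m^2$, or at the deadline if there is no such wake-up.

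Given $N=m$, the mean of $\tau'$ is at most $1/(m+1)+m^{-2}$. Given $N=m^3$, it is at most $m^2/(m^3+1)$, and $X_{\tau'}=m^2$ with probability at least $1-e^{-1}$. Hence $\E[\tau']\le2/m$ and $m^2/4\le\E[X_{\tau'}]\le m^2<\E[N]$.

Lemma~\ref{lem:few}.2 gives an instance with $D^*(\gamma)\le2T/m$ and $\E[X_{\tau_\alpha}]\ge m^2/5$. The equalities in (\ref{eq:count}) hold for every prior and give $\E[X_{\tau_\alpha}]\le1/q$, so $q\le5/m^2$. With probability at least $(1-5/m)/2$, therefore, $N=m$ and no reward exceeds $\alpha$. On that event the threshold rule waits until the deadline. Thus $D_\alpha/D^*(\gamma)\ge(m-5)/4$.
\end{IEEEproof}

\emph{Discussion of Theorem~\ref{thm:simple}:} The main one-hop experiment of \cite{NK11} uses a truncated Poisson prior with $\Lambda=10$ and $K=50$. For this prior $p_0(K)<2\times10^{-19}$. By part 3, at any nontrivial target, no policy improves on the mean delay of the threshold rule by more than $2\times10^{-19}\,T$. The gap reported there between the threshold rule and the policy that knows $N$ is thus due to the knowledge of $N$.\hfill$\blacksquare$

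\section{Conclusion}
We have replaced the inner and outer bounds of \cite{NK11} by an exact recursive description of the optimum stopping set, valid for every prior. For ULC priors the optimal thresholds are monotone, and they are located by closed-form bounds with a sharp second-order constant. For these priors and continuous rewards, a constant threshold is within a factor $2$ of optimal in the exact model, and the factor tends to $1$ as the mean number of relays grows. For general priors a constant threshold can be arbitrarily poor. We do not claim that the uniform factors $2$ and $4/3$ are the best possible, and our results concern a single hop.

\begin{thebibliography}{99}
\bibitem{NK11} K. P. Naveen and A. Kumar, ``Relay selection with partial information in wireless sensor networks,'' arXiv:1101.3835, 2011.
\bibitem{NK10} K. P. Naveen and A. Kumar, ``Tunable locally-optimal geographical forwarding in wireless sensor networks with sleep-wake cycling nodes,'' in \emph{Proc. IEEE INFOCOM}, 2010.
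\bibitem{NK13} K. P. Naveen and A. Kumar, ``Relay selection for geographical forwarding in sleep-wake cycling wireless sensor networks,'' \emph{IEEE Trans. Mobile Comput.}, vol. 12, 2013.
\bibitem{NK15} K. P. Naveen and A. Kumar, ``Relay selection with channel probing in sleep-wake cycling wireless sensor networks,'' \emph{ACM Trans. Sensor Netw.}, vol. 11, 2015.
\bibitem{Karlin} S. Karlin, ``Stochastic models and optimal policy for selling an asset,'' in \emph{Studies in Applied Probability and Management Science}. Stanford Univ. Press, 1962.
\bibitem{FergusonBook} T. S. Ferguson, \emph{Optimal Stopping and Applications}. Electronic text, UCLA.
\bibitem{GD} A. Gnedin and Z. Derbazi, ``Trapping the ultimate success,'' \emph{Mathematics}, vol. 10, 2022.
\bibitem{Derbazi} Z. Derbazi, ``An optimal selection problem associated with the Poisson process,'' arXiv:2406.15616, 2024.
\bibitem{SamuelCahn} E. Samuel-Cahn, ``Comparison of threshold stop rules and maximum for independent nonnegative random variables,'' \emph{Ann. Probab.}, vol. 12, 1984.
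\bibitem{KWW} R. Kleinberg, B. Waggoner, and E. G. Weyl, ``Descending price optimally coordinates search,'' in \emph{Proc. ACM EC}, 2016.
\bibitem{Starr} N. Starr, ``Optimal and adaptive stopping based on capture times,'' \emph{J. Appl. Probab.}, vol. 11, 1974.
\bibitem{SW} N. Starr and M. Woodroofe, ``Gone fishin': Optimal stopping based on catch times,'' Tech. Rep., Dept. of Statistics, Univ. of Michigan, 1974.
\bibitem{FergusonFish} T. S. Ferguson, ``A Poisson fishing model,'' in \emph{Festschrift for Lucien Le Cam}. Springer, 1997.
\bibitem{Shepp} L. A. Shepp, ``Explicit solutions to some problems of optimal stopping,'' \emph{Ann. Math. Statist.}, vol. 40, pp. 993--1010, 1969.
\bibitem{Prey} Article on the asymptotics of optimal stopping with beta or Weibull capture times, abstract at \url{https://www.cambridge.org/core/product/BF1106A4DB892C31A1B50BB0751C91F0}.
\bibitem{Bremaud} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
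\bibitem{ShW} G. R. Shorack and J. A. Wellner, \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.
\end{thebibliography}

\appendices
\section{Proofs of Lemmas in Section~\ref{sec:sdp}}\label{app:sdp}
\subsection{Proof of Lemma~\ref{lem:post}}
Given $M=m$, the density of seeing wake-ups at $t_1<\cdots<t_j\le t$, and no others by time $t$, is $m!\,x^{m-j}/(m-j)!$. The rewards carry no information about $M$. By Bayes' rule, the number of relays still asleep has the pmf
\begin{equation}\label{eq:post}
\tilde p(i)=\frac{(i+j)!\,p(i+j)\,x^i}{i!\,f^{(j)}(x)},\qquad i\ge0.
\end{equation}
This has the stated generating function and mean. The remaining wake-up instants are iid uniform on $(t,1)$. So none falls in $(t,1-y]$ with probability $\sum_i\tilde p(i)(y/x)^i=f^{(j)}(y)/f^{(j)}(x)$. The associated hazard rate is $\lambda_j$. Finally, differentiation gives $\lambda_j'=\lambda_j(\lambda_{j+1}-\lambda_j)$ for $j<\ell$, and $\lambda_\ell=0$. This yields (\ref{eq:flow}).\hfill$\blacksquare$

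\subsection{Proof of Lemma~\ref{lem:ulc}}
The case $j=\ell$ is trivial, so let $j<\ell$. The pmf $\tilde p$ in (\ref{eq:post}) is ULC. The corresponding pmf for $(j+1,x)$ is $\hat p(i)=(i+1)\tilde p(i+1)/\mu_j$. By the ULC property, $\hat p(i)/\tilde p(i)$ is nonincreasing, with the value $+\infty$ just below the support of $\tilde p$. Thus $\hat p-\tilde p$ changes sign once, from positive to negative, and $\mu_{j+1}\le\mu_j$.

By Jensen's inequality,
\[
\mu_{j+1}=\frac1{\mu_j}\sum_i i(i-1)\tilde p(i)\ge(\mu_j-1)^+ .
\]
Hence $0\le\kappa_j\le1\wedge\mu_j$. Monotonicity in $j$ is the statement $\kappa_j\ge0$. Monotonicity in $x$ then follows from (\ref{eq:flow}).\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:cross} in Section~\ref{sec:exact}}\label{app:exact}
Let $A_j(x,b)=\eta g(b)+\E[\Gamma_{j+1}(x,b\vee R)^+]$, with $\Gamma_{K+1}=0$. From (\ref{eq:H}) and $H_j=f^{(j)}\Gamma_j$, for $x>0$,
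\begin{equation}\label{eq:ode}
H_j'=f^{(j)}(\lambda_jA_j-s),\qquad \Gamma_j'=\lambda_j(A_j-\Gamma_j)-s.
\end{equation}
By (\ref{eq:gain}), $\eta b+\Gamma_{j+1}(x,b)$ is nondecreasing in $b$. Therefore, for $j<K$,
\begin{equation}\label{eq:A}
A_j(x,b)\ge\E\big[\eta(b\vee R)+\Gamma_{j+1}(x,b\vee R)\big]-\eta b\ge\Gamma_{j+1}(x,b).
\end{equation}

We prove $\Gamma_j\ge\Gamma_{j+1}$ by backward induction on $j<K$. We have $A_j\ge A_{j+1}$. This is immediate if $j=K-1$, and follows from the induction hypothesis otherwise. Put $d=\Gamma_j-\Gamma_{j+1}$. By (\ref{eq:ode}), (\ref{eq:A}) and Lemma~\ref{lem:ulc},
\[
d'+\lambda_jd=(\lambda_j-\lambda_{j+1})(A_j-\Gamma_{j+1})+\lambda_{j+1}(A_j-A_{j+1})\ge0.
\]
Thus $f^{(j)}d$ is nondecreasing in $x$.

It also tends to $0$ as $x\downarrow0$. If $p_0(j)=0$, this holds because $f^{(j)}(0)=0$ and $d$ is bounded. Otherwise $p_0(j)$ and $p_0(j+1)$ are both positive, so $\Gamma_j=H_j/f^{(j)}$ and $\Gamma_{j+1}=H_{j+1}/f^{(j+1)}$ both tend to $0$. Hence $d\ge0$.

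Since the gains are nonincreasing in $b$, we obtain, for all $j\le K$,
\begin{equation}\label{eq:A2}
\eta g(b)\le A_j(x,b)\le\eta g(b)+\Gamma_j(x,b)^+.
\end{equation}
Now suppose that $H_j(x_0,b)\le0$. Then $\eta g(b)\lambda_j(x_0)\le s$. Indeed, otherwise (\ref{eq:ode}) and the monotonicity of $\lambda_j$ would give $H_j'>0$ on $(0,x_0]$. It follows that $\eta g(b)\lambda_j\le s$ on $[x_0,1]$.

On this interval, (\ref{eq:ode}) and (\ref{eq:A2}) show that $\Gamma_j'\le0$ wherever $\Gamma_j\ge0$. So $\Gamma_j$ cannot become positive there. Consequently $A_j=\eta g(b)$ and $H_j'\le0$ on $[x_0,1]$.\hfill$\blacksquare$

\section{Proofs of Lemmas in Section~\ref{sec:bounds}}\label{app:bounds}
\subsection{Proof of Lemma~\ref{lem:wald}}
The event $\{X_\tau\ge i\}$ is determined by the wake-up process, the randomization and $R_1,\ldots,R_{i-1}$. It is therefore independent of $R_i$, and summing over $i$ gives the identity.

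For the inequality, condition on the whole reward sequence and on the randomization. This leaves the law of the wake-up process unchanged, and turns $\tau$ into a rule that uses only the wake-up instants. Apply the definition of $\nu(p)$ and average.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:upper}}
The case $\mu=0$ is trivial, so let $\mu>0$.

\emph{Step 1: a verification argument.} Fix $c>0$, and put
\[
m_t=\mu_{X_t}(1-t),\qquad v_t=c(1-t),\qquad z_t=v_t-m_t.
\]
The process $X_t+m_t=\E[M\mid\mathcal F_t]$ is a bounded martingale. Hence, for a stopping time $\tau\le1-\epsilon$,
\begin{equation}\label{eq:z}
\E[X_\tau-c\tau]=\E[z_\tau]-z_0,\qquad z_0=c-\mu.
\end{equation}
Write $\kappa=\kappa_{X_t}(1-t)$. By Lemma~\ref{lem:post}, $z_t$ jumps by $\kappa$ at rate $cm_t/v_t$. By (\ref{eq:flow}), between jumps it moves with velocity $-c(z_t+\kappa m_t)/v_t$. For a function $U$ on $\{(v,z):v>0,\ z\le v\}$, and with $m=v-z$, define
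\[
\Lk U=-U_v-\frac zvU_z+\frac mv\big[U(v,z+\kappa)-U(v,z)-\kappa U_z\big].
\]

Each function $U$ used below is locally Lipschitz and consists of finitely many smooth pieces. On each piece we use the derivatives of that piece. This is legitimate, because two absolutely continuous functions of $t$ have equal derivatives almost everywhere on the set where they agree. The intensity is bounded on $[0,1-\epsilon]$. Compensating the jumps therefore shows that $U(v_t,z_t)-c\int_0^t\Lk U\,dt'$ is a martingale on this interval.

Suppose that
\begin{equation}\label{eq:adm}
U\ge z,\qquad \Lk U\le0\ \text{ for all }0\le\kappa\le1\wedge m,\qquad U(c,c-\mu)=c-\mu.
\end{equation}
By Lemma~\ref{lem:ulc}, $U(v_t,z_t)$ is then a supermartingale, and $\E[z_\tau]\le\E[U(v_\tau,z_\tau)]\le z_0$. So (\ref{eq:z}) gives $\E[X_\tau]\le c\E[\tau]$. For a general $\tau$, apply this to $\tau\wedge(1-\epsilon)$ and let $\epsilon\downarrow0$.

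It remains to verify (\ref{eq:adm}) when $c$ is each of the three terms in (\ref{eq:nubar}). Each $U$ below has a piece on which $U=z>0$, and this piece is preserved by increasing $z$. There $\Lk U=-z/v<0$. We need only check the other pieces.

\emph{Step 2: the first term.} Let $c=2\mu$ and $U=z\vee(v/2)$. The first and third conditions in (\ref{eq:adm}) are clear. On the piece $z\le v/2$ we have $m\ge v/2$, and
\[
v\,\Lk U=-v/2+m\,(v/2-m+\kappa)^+.
\]
If $m\le1$, then $\kappa\le m$ bounds this by $(m-1)v/2\le0$. If $m\ge1$, then $\kappa\le1$ bounds it by $\max\{-v/2,\ (m-1)(v/2-m)\}\le0$.

\emph{Step 3: the second term.} This term is the solution $c>1$ of $c-\mu=\sqrt c$. Let
\[
U(v,z)=\begin{cases}v/(1+v-z),&v\le1,\\ v/(2\sqrt v-z),&v>1,\ z\le\sqrt v,\\ z,&v>1,\ z>\sqrt v.\end{cases}
\]
The pieces agree where they meet, and $U(c,\sqrt c)=\sqrt c$.

On the first piece, $U-z=m(m+1-v)/(m+1)\ge0$. Also, since $\kappa\le1\wedge m$,
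\[
(m+1)^2\Lk U=-1+\frac{m\kappa^2}{m+1-\kappa}\le0.
\]

On the second piece put $a=\sqrt v$ and $d=2a-z$, so that $d\ge a>1$ and $m=a^2-2a+d$. For every $y<2a$,
\[
\frac v{2a-y}-y=\frac{(a-y)^2}{2a-y}\ge0.
\]
Hence $U\ge z$ and $U(v,z+\kappa)\le v/(d-\kappa)$. Using $U_z=v/d^2$ and $U_v=(d-a)/d^2$, we get
\[
d^2\Lk U\le-a+\frac{m\kappa^2}{d-\kappa}\le-a+\frac m{d-1}=-\frac{(a-1)(d-a)}{d-1}\le0.
\]

\emph{Step 4: the third term.} This term is the solution of $c-\mu=1+\beta\sqrt c$. We shift Shepp's function
\[
\Psi(v,y)=(1-\beta^2)\sqrt v\,I(y/\sqrt v)=\int_0^\infty\omega(u)\,du,\qquad \omega(u)=(1-\beta^2)\,v\,e^{yu-vu^2/2},
\]
by one unit. Since $I'(\xi)=1+\xi I(\xi)$, the strictly convex function $\Psi(v,\cdot)$ is tangent to the identity at $y=\beta\sqrt v$. Thus $\Psi(v,y)\ge y$ for all $y$. The relation $I''=I+\xi I'$ gives
\begin{equation}\label{eq:pde}
v\Psi_v+y\Psi_y=\tfrac12v\Psi_{yy}.
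\end{equation}

Let $U(v,z)=1+\Psi(v,z-1)$ for $z\le1+\beta\sqrt v$, and $U=z$ otherwise. Then $z\le U\le1+\Psi(v,z-1)$ everywhere, and $U(c,c-\mu)=c-\mu$.

On the piece $z\le1+\beta\sqrt v$ put $y=z-1$, so that $m=v-y-1\ge0$. By (\ref{eq:pde}), convexity and $\kappa\le1$,
\begin{equation}\label{eq:J}
v\,\Lk U\le-\tfrac12v\Psi_{yy}-\Psi_y+mJ,\qquad J=\Psi(v,y+1)-\Psi(v,y)-\Psi_y(v,y).
\end{equation}
Let $\chi(u)=e^u-1-u$, so that $J=\int_0^\infty\chi\omega\,du$. We have $d\omega/du=(y-vu)\omega$, $\chi(0)=0$ and $d\chi/du=\chi+u$. Integration by parts gives $-yJ=\int_0^\infty(\chi+u-vu\chi)\,\omega\,du$. Hence
\[
mJ=(v-1-y)J=\int_0^\infty\big[v(1-u)\chi(u)+u\big]\,\omega(u)\,du.
\]
For $u\ge0$ we have $(1-u)e^u\le1-u^2/2$, as is seen by differentiating. This is the same as $(1-u)\chi(u)\le u^2/2$. Therefore $mJ\le\frac12v\Psi_{yy}+\Psi_y$, and (\ref{eq:J}) gives $\Lk U\le0$.\hfill$\blacksquare$

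\subsection{Proof of Lemma~\ref{lem:lower}}
The upper bound follows from Lemma~\ref{lem:upper}. For the lower bound fix $0<a<\beta$. For a path $y$ with $y(1)=0$, let $\sigma(y)=\inf\{t:y(t)\ge\beta\sqrt{1-t}\}$. Shepp \cite{Shepp} proved that, for a Brownian bridge $Y$ from $a$ to $0$ on $[0,1]$,
\[
\E[Y(\sigma(Y))]=(1-\beta^2)I(a).
\]
This value is $\Psi(1,a)$, which exceeds $a$ by strict convexity.

Let $M=n$ and $c=n+a\sqrt n$, and put
\[
Y_n(t)=a+\frac{X_t-ct}{\sqrt n}=a(1-t)+\frac{X_t-nt}{\sqrt n}.
\]
By Donsker's theorem for the empirical process, $Y_n$ converges in law to $Y$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the variables $\sup_t|Y_n(t)|$ are uniformly integrable. Both results can be found in \cite{ShW}.

On the event $\sigma(Y)<1$, the bridge almost surely exceeds the boundary at times arbitrarily soon after $\sigma(Y)$. This follows from the strong Markov property and the law of the iterated logarithm. Before $\sigma(Y)$ it is strictly below the boundary. Hence $y\mapsto y(\sigma(y))$ is continuous, under uniform convergence, at almost every path of $Y$. With $\sigma_n=\sigma(Y_n)$ we conclude that
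\[
n^{-1/2}\,\E[X_{\sigma_n}-c\sigma_n]\longrightarrow\Psi(1,a)-a>0.
\]

Let $\tau$ be the first wake-up instant at or after $\sigma_n$, or $1$ if there is none. This is a rule, and $X_\tau\ge X_{\sigma_n}$. Moreover $\tau-\sigma_n$ is at most the largest of the $n+1$ uniform spacings, whose mean is $O(n^{-1}\log n)$. So $\E[X_\tau-c\tau]>0$ for large $n$, which gives $\nu_n>n+a\sqrt n$. Let $a\uparrow\beta$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:few} in Section~\ref{sec:simple}}\label{app:simple}
\emph{Proof of \ref{lem:few}.1:} For every rule $\tau$,
\[
B(\tau)\le(\alpha\wedge R^*)+\sum_{i=1}^{X_\tau}(R_i-\alpha)^+.
\]
Equality holds for $\tau_\alpha$. Indeed, if some reward exceeds $\alpha$, both sides equal the first such reward, and otherwise both equal $R^*$. By Lemma~\ref{lem:wald},
\begin{equation}\label{eq:cap}
\E[B(\tau)]\le\E[\alpha\wedge R^*]+g(\alpha)\E[X_\tau],
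\end{equation}
with equality for $\tau_\alpha$.

Since $\E[X_{\tau_\alpha}]=\sum_i\PP(N\ge i)F(\alpha)^{i-1}$, the mean reward of $\tau_\alpha$ is continuous in $\alpha$. It equals $\E[R]$ at $\alpha=0$ and $\E[R^*]$ at $\alpha=\overline R$, so it takes the value $\gamma$. At such an $\alpha$ we have $g(\alpha)>0$, since otherwise $B(\tau_\alpha)=R^*$ almost surely. Comparing (\ref{eq:cap}) for $\tau$ and for $\tau_\alpha$ proves the claim.

\emph{Proof of \ref{lem:few}.2:} Let $R$ be uniform on $[1-\epsilon,1]$ with probability $\epsilon$, and uniform on $[0,\epsilon^2]$ otherwise. Then $g(\epsilon^2)\le\epsilon$. By (\ref{eq:cap}) at the level $\epsilon^2$, every rule $\sigma$ satisfies
\begin{equation}\label{eq:rare}
\E[B(\sigma)]\le\epsilon^2+\epsilon\,\E[X_\sigma].
\end{equation}
If $\sigma$ uses only the wake-up instants, then also $\E[B(\sigma)]\ge(1-\epsilon)\E[1-(1-\epsilon)^{X_\sigma}]$. For such rules, $\E[B(\sigma)]=\epsilon\E[X_\sigma]+O(\epsilon^2)$, with a constant that depends only on $K$.

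Put $\gamma=\E[B(\tau)]$, so that $D^*(\gamma)\le T\E[\tau]$. Apply the last estimate to the first wake-up, to $\tau$ and to the deadline. Since $1<\E[X_\tau]<\E[N]$, it shows that $\gamma$ is nontrivial for small $\epsilon$. By (\ref{eq:rare}), any rule $\sigma$ that meets this target has $\E[X_\sigma]\ge\E[X_\tau]-O(\epsilon)$, which is at least $\xi$ for small $\epsilon$.\hfill$\blacksquare$

\end{document}
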